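# Periodic model reduction for a moving heat source: Sharp $\mathsf H_2$ rates and the price of a constant projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magruder, Gugercin and Beattie reduce linear time-periodic (LTP) systems by a constant projection. Their first test case is the one-dimensional heat equation with a periodically moving point source and a fixed point sensor. For the undiscretized equation, we determine how far any periodic reduced model can improve on this approach as the order $r$ grows. Among models with constant state matrix and output vector, which include their constant projections, the best $\mathsf H_2$ error is $\exp(-(\frac\pi2+o(1))\sqrt r)$. Among all periodic models it is $\exp(-(\frac\pi2+o(1))\sqrt{3r})$. Asymptotically, two thirds of the states can be saved, and no more.

More generally, suppose the source meets the sensor finitely often in each period, at distance comparable to $|t-t_*|^p$ and with a matching bound on its speed. Then the order can be divided by exactly $4-1/p$ if $p\ge\frac12$, and there is no asymptotic saving if $p<\frac12$.

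## 1. Introduction

Consider the single-input/single-output LTP system

$$
\mathcal G:\quad z_t=z_{xx}+\delta(x-\xi(t))\,u(t),\qquad z(t,0)=z(t,1)=0,\qquad y(t)=z(t,\tfrac12), \tag{1}
$$

where $\xi:\mathbb R\to[0,1]$ is continuous and $T$-periodic. We assume that $Z=\{t:\xi(t)=\frac12\}$ is nonempty and has finitely many points in each period, and that $\xi$ is $C^1$ off $Z$. With $d(t)=|\xi(t)-\frac12|$ and $\Delta(t)=\operatorname{dist}(t,Z)$, we also assume that for some $p,c,C>0$,

$$
c\,\Delta(t)^p\le d(t)\le C\,\Delta(t)^p,\qquad |\dot\xi(t)|\le C\,\Delta(t)^{p-1}\qquad(t\notin Z). \tag{2}
$$

The heat model of Magruder, Gugercin and Beattie [1, §5.2] has $\xi(t)=0.5+0.4\sin\omega_0t$, so $p=1$.

Errors are measured in the periodic $\mathsf H_2$ norm used in [1]. For an impulse response $g$ it is

$$
\|\mathcal G\|_{\mathsf H_2}^2=\frac1T\int_0^T\!\!\int_0^\infty|g(\tau+s,\tau)|^2\,ds\,d\tau .
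$$

Let $\mathcal P_r$ be the set of exponentially stable models

$$
\dot{\tilde x}=\tilde A(t)\tilde x+\tilde b(t)u,\qquad \tilde y=\tilde c(t)^T\tilde x
$$

of order at most $r$ with real, continuous, $T$-periodic coefficients. Let $\mathcal F_r$ be the subset in which $\tilde A$ and $\tilde c$ are constant. Write $E_r^{\rm per}$ and $E_r^{\rm fix}$ for the $\mathsf H_2$ distances from $\mathcal G$ to $\mathcal P_r$ and $\mathcal F_r$.

The number $E_r^{\rm fix}$ is the limit of what [1, Algorithm 1] can achieve. System (1) is already in Floquet form and has a constant output map. Every stable constant projection of it therefore lies in $\mathcal F_r$, for any mesh and any number $N$ of retained harmonics. Conversely, for a constant output map, Parseval's identity shows that the linear time-invariant (LTI) error minimized by that algorithm equals the LTP error relative to the Fourier-truncated system. The error of a global minimizer thus tends to $E_r^{\rm fix}$ as $N\to\infty$.

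The authors of [1] observe that time-varying bases might be expected to do better in general. Our main result gives the exact asymptotic advantage of the full periodic class.

**Theorem 1.1.** *Under the assumptions above,*

$$
\lim_{r\to\infty}\frac{\log E_r^{\rm fix}}{\sqrt r}=-\frac\pi2\sqrt{\frac1p},\qquad
\lim_{r\to\infty}\frac{\log E_r^{\rm per}}{\sqrt r}=-\frac\pi2\sqrt{\frac{\gamma(p)}p},
$$

*where*

$$
\gamma(p)=\begin{cases}1,&0<p<\frac12,\\ 4-\frac1p,&p\ge\frac12.\end{cases}
$$

Equivalently, as the tolerance $\delta$ tends to zero, the class $\mathcal F_r$ needs $(4p/\pi^2+o(1))\log^2(1/\delta)$ states, and the class $\mathcal P_r$ needs $\gamma(p)$ times fewer. The gain is $3$ for the example of [1]. It is always below $4$, and it jumps from $1$ to $2$ at $p=\frac12$.

For $p\ge\frac12$ the gain is a product of two factors. Near the sensor, the source then moves no faster than heat diffuses, so Gaussian quadrature halves the number of poles needed on each time scale. The remaining factor $2-\frac1{2p}$ comes from moving poles between time scales during the period.

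We prove the lower bounds in Section 3 and the upper bounds in Section 4. Section 5 shows that the position of a fixed sensor is immaterial. It also gives an example with a moving sensor in which the loss is unbounded.

## 2. Background

### 2.1 Previous work on moving sources and on approximation rates

Sandberg and Rantzer [2] and Lang, Saak and Stykel [3] develop balanced truncation for time-varying systems. The example in [1] is adapted from [3]. Stykel and Vasilyev [4] and Cruz Varona and Lohmann [5] treat moving loads, and Bender and Beattie [6] reduce LTP systems by a partial Floquet transformation. These works provide algorithms, in some cases with error bounds. We know of no earlier sharp rate for optimal time-varying reduced models of a moving source.

The closest upper bound is due to Jiang, Greengard and Wang [7]. They use a contour integral to approximate the one-dimensional heat kernel by sums of exponentials, uniformly in space. Their bound is a product of two logarithms with an unspecified constant, which corresponds to an order $O(\log^2(1/\delta))$ here. Lemma 4.1 uses the same kind of contour. For scalar LTI systems, lower bounds on the $\mathsf H_2$ error are studied by Baratchart, Chevillard and Qian [8].

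Several of our tools are classical. Geometrically clustered nodes go back to Newman [9], and the benefit of tapering their density is explained in [10]. The doubling of the exponent by Gaussian quadrature underlies the rational approximation of Markov functions [11]. Gaussian-damped cardinal functions come from sampling theory [12]. The accumulation of projection errors in Lemma 4.3 follows the argument used for tensor trains [13].

### 2.2 The impulse response

Let $k(s,x)=(4\pi s)^{-1/2}e^{-x^2/4s}$. The impulse response of (1) is $g(t,\tau)=K(t-\tau,d(\tau))$, where

$$
K(s,x)=2\sum_{m\ge1\text{ odd}}\cos(m\pi x)\,e^{-m^2\pi^2s}=\sum_{j\in\mathbb Z}(-1)^jk(s,x+j).
$$

From now on $x\in[0,\frac12]$ denotes distance from the sensor. The two series give, for every $n\ge0$,

$$
|K(s,x)-k(s,x)|\le C_ns^n\qquad(s>0). \tag{3}
$$

For $a\ge0$ and $(a,x)\neq(0,0)$, put

$$
f_{a,x}(s)=K(a+s,x),\qquad f_{a,x}\in L^2=L^2(0,\infty).
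$$

This is the future output caused by an impulse of age $a$ that was applied at distance $x$.

Throughout, $L$ is a large integer and the target squared error is $e^{-L}$. Constants $c,C>0$ may depend on $\xi$ and on fixed auxiliary parameters. They do not depend on $L$ or on the reduced model, and the same uniformity applies to $O(\cdot)$, $o(\cdot)$ and $\asymp$.

We have $0\le K\le k$, and $K\le Ce^{-s}$ for $s\ge1$. Hence $\|f_{0,x}\|^2\le C\log(1/x)$, and

$$
\int_{\{\tau\in[0,T]:\ \Delta(\tau)\le e^{-L}\}}\|f_{0,d(\tau)}\|^2\,d\tau\le CLe^{-L}. \tag{4}
$$

### 2.3 Spaces of exponentials

Write $e_\lambda(s)=e^{-\lambda s}$. A finite set of exponents $\mu_i>0$ determines a space $U=\operatorname{span}\{e_{\mu_i}\}$ and a Blaschke product $B(\lambda)=\prod_i\frac{\lambda-\mu_i}{\lambda+\mu_i}$. The Laplace transform maps $U^\perp$ onto $BH^2$, where $H^2$ is the Hardy space of the right half-plane. This gives the classical formula

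$$
\operatorname{dist}(e_\lambda,U)=\frac{|B(\lambda)|}{\sqrt{2\operatorname{Re}\lambda}}\qquad(\operatorname{Re}\lambda>0). \tag{5}
$$

Here $U$ is complexified, which does not change its distance from a real function. Adding exponents can only decrease $|B|$ in the right half-plane.

**Lemma 2.1.** *For each $\varepsilon\in(0,1)$ there are $\theta\in(0,\frac\pi4)$ and $C$ with the following property. Given $M,\ell\ge0$ and $\eta\in\mathbb R$, there is a set of at most*

$$
\frac{2(1+\varepsilon)}{\pi^2}(M+C)(\ell+C)
$$

*exponents such that $|B(\lambda)|\le e^{-M}$ whenever $\eta\le\log|\lambda|\le\eta+\ell$ and $|\arg\lambda|\le\theta$.*

*Proof.* If $\lambda/\mu=e^{t+i\theta}$, then

$$
-\log\left|\frac{\lambda-\mu}{\lambda+\mu}\right|=\chi_\theta(t):=\frac12\log\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}.
$$

For $|\theta|<\pi/2$ this is positive and decreases in $|t|$ and in $|\theta|$. Since $\int_0^\infty\chi_0=\pi^2/4$, we can choose $\theta$ and $D>1$ with $2\int_{1/D}^D\chi_\theta\ge\pi^2/(2+2\varepsilon)$.

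Let $\rho=D+2(1+\varepsilon)M/\pi^2$. Take the exponents $e^{j/\rho}$ with $j\in\mathbb Z$ and $j/\rho\in[\eta-D,\eta+\ell+D]$. For $n\le\rho D$, the $n$th grid point on either side of $\log|\lambda|$ is at distance at most $n/\rho$. Therefore

$$
-\log|B(\lambda)|\ge2\sum_{1\le n\le\rho D}\chi_\theta(n/\rho)\ge2\rho\int_{1/D}^D\chi_\theta\ge M.\qquad\blacksquare
$$

## 3. $\mathsf H_2$ Lower Bounds for Reduced Models

Shift time so that $0\in Z$. For a reduced model of order at most $r$ with impulse response $\tilde g$, set

$$
\mathcal E(\tau)=\|(g-\tilde g)(\tau+\cdot,\tau)\|_{L^2}.
$$

The squared $\mathsf H_2$ error is the mean of $\mathcal E^2$ over a period.

For each $t$, the functions $s\mapsto\tilde g(t+s,t-a)$ with $a>0$ are determined linearly by the reduced state at time $t$. They therefore lie in a space $U_t\subset L^2$ of dimension at most $r$, and

$$
\mathcal E(t-a)\ge\frac{|\langle v,f_{a,d(t-a)}\rangle|}{\|v\|}\qquad(0\ne v\perp U_t). \tag{6}
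$$

For a model in $\mathcal F_r$, all the functions $\tilde g(\tau+\cdot,\tau)$ lie in the span $U$ of the components of $\tilde c^Te^{\tilde As}$. In that case we also have

$$
\mathcal E(\tau)\ge\frac{|\langle v,f_{0,d(\tau)}\rangle|}{\|v\|}\qquad(0\ne v\perp U). \tag{7}
$$

We will construct a space of test functions $v$ whose dimension exceeds $r$.

### 3.1 A space of test functions

For $v\in L^1\cap L^2$, define

$$
\Phi(a,x)=\int_0^\infty v(s)\,k(a+s,x)\,ds .
$$

For $a>0$ this function is even and entire in $x$, and it solves $\Phi_a=\Phi_{xx}$. The next lemma prescribes $\Phi$ either on the line $a=0$ or on the line $x=0$. The second choice costs twice as much in the exponent of $\|v\|$.

**Lemma 3.1.** *Fix $\nu\in\{1,2\}$ and $\alpha,C_0>0$. Let $J\subset[\alpha L,C_0L]$ be an interval, and let $W:J\to[0,(1-\alpha)L]$ have Lipschitz constant at most $C_0$. There is a real space $V\subset L^1\cap L^2$ with*

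$$
\dim V=\frac1{\nu\pi^2}\int_J(L-W(\eta))\,d\eta+o(L^2)
$$

*such that every nonzero $v\in V$, after scaling, has the following properties for some $\eta_*\in J$ and some entire function $\psi$.*

1. *If $\nu=1$, then $\Phi(0,x)=\psi(\log x^{-2})$ for real $x\neq0$. If $\nu=2$, then $\Phi(a,0)=\psi(\log a^{-1})$ for $a>0$.*
2. *$\|v\|^2\le e^{L-W(\eta_*)+o(L)}$.*
3. *$\psi(\eta_*)=1+o(1)$ and $|\psi|\le e^{L}$ on $\mathbb R$. Also $|\psi(\eta)|\le CL^2e^{L|\operatorname{Im}\eta|}$ for complex $\eta$ with $|\eta-\eta_*|\le3$.*
4. *$\langle v,f_{a,x}\rangle=\Phi(a,x)+o(1)$, uniformly for $0\le a\le e^{-\alpha L/2}$ and $0\le x\le\frac12$ with $(a,x)\ne(0,0)$.*

*Proof.* Cut $J$ into blocks of length $\sqrt L$, discarding an incomplete last block. In each block let $\rho$ be the value of $(L-W)/(\nu\pi^2)$ at the left end. Place nodes at spacing $1/\rho$, leaving a final segment of length $\log L$ empty. The number of nodes is the stated dimension.

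For a node $\eta_j$ in a block with density $\rho_j$, put

$$
\psi_j(\eta)=e^{-(\eta-\eta_j)^2}\,\frac{\sin\pi\rho_j(\eta-\eta_j)}{\pi\rho_j(\eta-\eta_j)} .
$$

Its two-sided Laplace transform is the entire function

$$
\Psi_j(\zeta)=\int_{\mathbb R}\psi_j(\eta)e^{-\zeta\eta}d\eta=\frac{e^{-\zeta\eta_j}}{2\sqrt\pi\,\rho_j}\int_{-\pi\rho_j}^{\pi\rho_j}e^{(\zeta-i\omega)^2/4}\,d\omega .
$$

For $0<\operatorname{Re}\zeta<\frac12$, the gamma and beta integrals give

$$
\int_0^\infty s^{-1/2-\zeta}k(s,x)\,ds=m_1(\zeta)|x|^{-2\zeta},\qquad
\int_0^\infty s^{-1/2-\zeta}k(a+s,0)\,ds=m_2(\zeta)a^{-\zeta},
$$

where

$$
m_1(\zeta)=\frac{4^\zeta\,\Gamma(\zeta)}{2\sqrt\pi},\qquad m_2(\zeta)=\frac{\Gamma(\zeta)\Gamma(\frac12-\zeta)}{2\pi}.
$$

Define the real functions

$$
v_j(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/4}\frac{\Psi_j(\zeta)}{m_\nu(\zeta)}\,s^{-1/2-\zeta}\,d\zeta .
$$

By Fubini's theorem and Laplace inversion, $v=\sum c_jv_j$ and $\psi=\sum c_j\psi_j$ satisfy property 1.

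The function $1/m_\nu$ is entire. By Stirling's formula, it is bounded on each vertical strip by $C(1+|\zeta|)^Ce^{\nu\pi|\operatorname{Im}\zeta|/2}$. Moving the contour to $\operatorname{Re}\zeta=\pm\beta$ shows that, for each fixed $\beta>0$,

$$
|v_j(s)|\le L^{C_\beta}\,e^{\nu\pi^2\rho_j/2}\,s^{-1/2}\,e^{-\beta|\log(1/s)-\eta_j|}. \tag{8}
$$

In particular, $v_j\in L^1\cap L^2$ and $\|v_j\|^2\le e^{L-W(\eta_j)+O(\sqrt L)}$.

Given a nonzero real coefficient vector, let $\eta_*$ be a node that maximizes $|c_j|e^{-W(\eta_j)/2}$. Scale so that its coefficient is $1$. Then

$$
|c_j|\le e^{(W(\eta_j)-W(\eta_*))/2}\le\min\{e^{L/2},\,e^{C_0|\eta_j-\eta_*|}\}. \tag{9}
$$

There are $O(L^2)$ nodes, so property 2 follows from the triangle inequality.

The other functions $\psi_j$ in the block of $\eta_*$ vanish at $\eta_*$. A node in another block is at a distance $D\ge\log L$ and contributes at most $e^{C_0D-D^2}$. Hence $\psi(\eta_*)=1+o(1)$. Together with property 1, this shows that the $v_j$ are linearly independent, and we take $V$ to be their span. The other bounds in property 3 follow from (9), from $\pi\rho_j\le L$, and from $|\sin w/w|\le e^{|\operatorname{Im}w|}$.

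Finally, use (3), (9), and (8) with $\beta=n+1$. They give

$$
|\langle v,f_{a,x}\rangle-\Phi(a,x)|\le L^{C_n}e^L\,(e^{-n\alpha L}+a^n).
$$

Any fixed $n>2/\alpha$ yields property 4. $\blacksquare$

### 3.2 Constant projections, and crossings with $p<\frac12$

**Theorem 3.2.** *Fix $\varepsilon>0$ and let $r\le(1-\varepsilon)pL^2/\pi^2$. Then $(E_r^{\rm fix})^2\ge e^{-L-o(L)}$. If $p<\frac12$, the same bound holds for $E_r^{\rm per}$.*

*Proof.* Apply Lemma 3.1 with $\nu=1$, $J=[\alpha L,2p(1-\alpha)L]$ and $W(\eta)=\eta/(2p)$. Since $\int_0^{2pL}(L-\eta/(2p))\,d\eta=pL^2$, a small fixed $\alpha$ gives $\dim V>r$. Choose a nonzero $v\in V$ orthogonal to $U$ in the first case, and to $U_0$ in the second. Scale it as in the lemma.

Property 3 and Cauchy's estimate on discs of radius $1/L$ give $|\psi'|\le CL^3$ on $[\eta_*-1,\eta_*+1]$. Thus $\psi(\eta)=1+o(1)$ for real $\eta$ with $|\eta-\eta_*|\le2L^{-4}$.

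Fix $a_1>0$ so small that $\Delta(-a)=a$ on $(0,a_1)$, and let

$$
\Omega=\{a\in(0,a_1):|\log d(-a)^{-2}-\eta_*|\le L^{-4}\}.
$$

By (2), the function $\log d(-a)^{-2}$ takes the value $\eta_*$ at some $a\asymp e^{-\eta_*/(2p)}$, and its derivative is $O(1/a)$. Hence

$$
|\Omega|\ge cL^{-4}e^{-W(\eta_*)}.
$$

Let $a\in\Omega$ and $x=d(-a)$. Properties 1 and 4 give $\langle v,f_{0,x}\rangle=1+o(1)$.

If $p<\frac12$, then in addition $a/x^2\le Ca^{1-2p}\le e^{-cL}$. By the semigroup property,

$$
\Phi(a,x)=\int_{\mathbb R}k(a,x-x')\,\Phi(0,x')\,dx' .
$$

On $|x'-x|\le L^{-5}x$ we have $\Phi(0,x')=1+o(1)$. Outside this interval the Gaussian has mass at most $\exp(-e^{cL/2})$, while $|\Phi(0,x')|\le e^L$. So $\Phi(a,x)=1+o(1)$. Since $a\le x^2\le2e^{-\alpha L}$, property 4 gives $\langle v,f_{a,x}\rangle=1+o(1)$.

Now use (7) in the first case, and (6) with $t=0$ in the second. With property 2, both give

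$$
\int_\Omega\mathcal E(-a)^2\,da\ge\frac{|\Omega|}{2\|v\|^2}\ge e^{-L-o(L)}.\qquad\blacksquare
$$

### 3.3 Arbitrary periodic models for $p\ge\frac12$

For $p\ge\frac12$, the number of states needed at distance $e^{-q}$ from $Z$ is governed by

$$
I(q)=\int_0^{2pq}\bigl(L-\min\{\eta,q\}\bigr)\,d\eta=2pqL-\bigl(2p-\tfrac12\bigr)q^2\le\frac{2pL^2}{\gamma(p)}. \tag{10}
$$

Equality holds at $q=2pL/(4p-1)$, which is at most $L$.

**Theorem 3.3.** *Let $p\ge\frac12$, fix $\varepsilon>0$, and let $r\le(1-\varepsilon)pL^2/(\pi^2\gamma(p))$. Then $(E_r^{\rm per})^2\ge e^{-L-o(L)}$.*

*Proof.* Take $q=2pL/(4p-1)$. Apply Lemma 3.1 with $\nu=2$, $J=[\alpha L,2pq-\alpha L]$ and $W(\eta)=\min\{\eta,q\}$. For small fixed $\alpha$ the hypotheses hold, and (10) gives $\dim V\ge r+cL^2$.

Fix $t\in(0,e^{-q})$ and write $\varphi(a)=\Phi(a,0)$. The conditions

$$
\varphi^{(m)}(e^{-i})=0\qquad\text{for all integers }0\le m<L^{3/4},\quad 0\le i\le2pL \tag{11}
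$$

are $O(L^{7/4})$ linear constraints on $v$. We can therefore choose a nonzero $v\in V\cap U_t^\perp$ that satisfies them. Scale it as in the lemma and put $a_*=e^{-\eta_*}$. We know that $\Phi(a_*,0)=1+o(1)$. The task is to transfer this lower bound to the path of the source.

Since $\Phi$ is even and entire in $x$ and solves the heat equation,

$$
\Phi(a,x)=\sum_{m\ge0}\frac{x^{2m}}{(2m)!}\,\varphi^{(m)}(a).
$$

Let $|\log(a/a_*)|\le2$. Apply Cauchy's estimate to $\varphi$ on the disc with centre $a$ and radius $a/\sqrt L$, using properties 1 and 3. Since $(m!)^2\le(2m)!$, we get

$$
\left|\frac{x^{2m}}{(2m)!}\varphi^{(m)}(a)\right|\le CL^2e^{2\sqrt L}\,\frac{(\sqrt L\,|x|^2/a)^m}{m!}. \tag{12}
$$

Thus $|\Phi(a,x)|\le e^{C\sqrt L}$ for complex $x=O(\sqrt{a_*})$. Cauchy's estimate in $x$ and the heat equation then give, on any such range,

$$
\sqrt{a_*}\,|\Phi_x|+a_*|\Phi_a|\le e^{C\sqrt L}. \tag{13}
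$$

The source lies in this range. Indeed, $e^{-2pq}\le a\le1$ and $2p\ge1$, so

$$
d(t-a)^2\le C(e^{-q}+a)^{2p}\le Ca .
$$

Let $a_0=e^{-\lceil\eta_*\rceil}$, and consider the compact region

$$
\{(a,x):a_0\le a\le a_*,\ |x|\le d(t-a)\}.
$$

On its initial edge $a=a_0$, (11) and (12) give $|\Phi|\le2^{-L^{3/4}}e^{C\sqrt L}=o(1)$. By the weak maximum principle, the maximum of $\Phi$ over the region is attained on this edge or on the sides $|x|=d(t-a)$. Since $\Phi$ is even, there is $a'\in[a_0,a_*]$ with

$$
\Phi(a',d(t-a'))\ge1-o(1).
$$

For $p\ge\frac12$, (2) implies $|d(t_1)-d(t_2)|\le C|t_1-t_2|^{1/2}$. By (13) and property 4, there is therefore an interval around $a'$ of length $a_*e^{-C\sqrt L}$ on which $\langle v,f_{a,d(t-a)}\rangle\ge\frac12$. On that interval, (6) and property 2 give

$$
\mathcal E(t-a)^2\ge e^{-L+W(\eta_*)-o(L)}.
$$

Because $a_*+e^{-q}\ge e^{-W(\eta_*)}$, we conclude that

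$$
\int_{e^{-2pq}}^1\Bigl(1+\frac{e^{-q}}a\Bigr)\mathcal E(t-a)^2\,da\ge e^{-L-o(L)} .
$$

This holds uniformly for $t\in(0,e^{-q})$. The average of the left side over these $t$ is at most $(1+2pq)\int_{-1}^1\mathcal E^2$, which is at most $CL$ times the squared $\mathsf H_2$ error. $\blacksquare$

The lower bounds for $E_r^{\rm per}$ use only the fact that $\dim U_t\le r$. They therefore also cover $T$-periodic models with switching, state resets, or a varying order that never exceeds $r$.

## 4. Reduced Models that Attain the Bounds

Fix $\varepsilon\in(0,1)$ and the corresponding $\theta$ from Lemma 2.1. Given a positive multiple $\kappa_0$ of $2\pi$, split the modal series as $f_{a,x}=f^{\rm lo}_{a,x}+f^{\rm hi}_{a,x}$, where $f^{\rm lo}_{a,x}$ contains the terms with $m\pi<\kappa_0$.

### 4.1 Models with constant poles

**Lemma 4.1.** *Suppose $x^2+a\ge c_0\kappa_0^{-2}$ for a fixed $c_0>0$. Then every set of exponents satisfies*

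$$
\operatorname{dist}(f^{\rm hi}_{a,x},U)\le Ce^{-a}\sup\Bigl\{|B(\lambda)|\,e^{-c|\lambda|^{1/2}/\kappa_0}:|\lambda|\ge\kappa_0^2,\ |\arg\lambda|\le\theta\Bigr\}.
$$

*Proof.* For odd $m$, the function

$$
R(\kappa)=\frac{\sin(\kappa(\frac12-x))}{\cos(\kappa/2)}
$$

has residue $-2\cos(m\pi x)$ at $\kappa=m\pi$. Let $\Lambda$ consist of the rays $\kappa_0+\varrho e^{\pm i\theta/2}$, $\varrho\ge0$, oriented clockwise about the poles to the right of $\kappa_0$. Closing the contour along vertical segments with $\operatorname{Re}\kappa\in2\pi\mathbb N$ gives

$$
f^{\rm hi}_{a,x}=\frac1{2\pi i}\int_\Lambda R(\kappa)\,e^{-\kappa^2a}\,e_{\kappa^2}\,d\kappa. \tag{14}
$$

On $\Lambda$ we have $|\cos(\kappa/2)|\ge ce^{|\operatorname{Im}\kappa|/2}$ and $\operatorname{Re}\kappa^2\ge1+\kappa_0\varrho/4$. Hence

$$
|R(\kappa)e^{-\kappa^2a}|\le Ce^{-a}e^{-c(x+a\kappa_0)\varrho}\le Ce^{-a}e^{-c\varrho/\kappa_0}.
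$$

Apply (5) under the integral. Since $\kappa_0\le|\kappa|\le\kappa_0+\varrho$, half of the last exponential decay gives the weight in the supremum. The other half has a bounded integral against $d\varrho/\kappa_0$. $\blacksquare$

**Theorem 4.2.** *For every $p>0$ there is an order $r\le(1+\varepsilon)pL^2/\pi^2+O(L^{3/2})$ with $(E_r^{\rm fix})^2\le CLe^{-L}$.*

*Proof.* Let $\ell=\sqrt L$. For each $\eta=0,\ell,2\ell,\ldots$ below $2pL$, apply Lemma 2.1 with $M=\frac12(L-\eta/(2p))$. The union of these sets of exponents has the stated size, and

$$
|B(\lambda)|^2\le e^{-L}|\lambda|^{1/(2p)}\qquad(|\lambda|\ge1,\ |\arg\lambda|\le\theta). \tag{15}
$$

For $|\lambda|\ge e^{2pL}$ this follows from $|B|\le1$.

Given $x>0$, choose $\kappa_0\asymp1/x$. Use (5) on each term of $f^{\rm lo}_{0,x}$ and Lemma 4.1 on $f^{\rm hi}_{0,x}$. This gives

$$
\operatorname{dist}(f_{0,x},U)\le Ce^{-L/2}\Bigl(\sum_{m\pi<\kappa_0}m^{1/(2p)-1}+\kappa_0^{1/(2p)}\Bigr)\le Ce^{-L/2}x^{-1/(2p)} .
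$$

Take $U$ as the state space, with $\tilde A=d/ds$, output given by evaluation at $s=0$, and $\tilde b(\tau)$ the orthogonal projection of $f_{0,d(\tau)}$ onto $U$. Then

$$
\mathcal E(\tau)^2\le\min\{\|f_{0,d(\tau)}\|^2,\ Ce^{-L}/\Delta(\tau)\}.
$$

Integrate over a period, using (4) where $\Delta\le e^{-L}$. Approximating $\tilde b$ in $L^2(0,T)$ by continuous periodic functions completes the proof. $\blacksquare$

### 4.2 Switching between sets of poles

The next lemma turns a periodic schedule of exponents into a model in $\mathcal P_{r+1}$.

**Lemma 4.3.** *Let $t_0<\dots<t_n=t_0+T$. For $0\le j<n$, let $U^j$ be spanned by at most $r$ exponentials $e_\mu$ with $\mu>0$. Then*

$$
T(E_{r+1}^{\rm per})^2\le\sum_{j=0}^{n-1}\left[\int_{t_j}^{t_{j+1}}\operatorname{dist}(f_{0,d(\tau)},U^j)^2d\tau+\int_0^\infty\operatorname{dist}(f_{a,d(t_j-a)},U^j)^2da\right]. \tag{16}
$$

*Proof.* Extend the schedule periodically, and let $P_j$ be the orthogonal projection onto $U^j$. On $(t_j,t_{j+1})$ use the realization from Theorem 4.2 with state space $U^j$. At time $t_j$, replace the state $X$ by $P_jX$.

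Consider an impulse at $\tau\in(t_j,t_{j+1})$, and compare $X(t)$ with $f=f_{t-\tau,d(\tau)}$. Initially $\|f-X\|=\operatorname{dist}(f_{0,d(\tau)},U^j)$. Between switches both functions evolve by the left shift, so $\|f-X\|^2$ decreases by the integral of the squared output error. At a switch $t_i$,

$$
\|f-P_iX\|^2=\operatorname{dist}(f,U^i)^2+\|P_i(f-X)\|^2\le\operatorname{dist}(f,U^i)^2+\|f-X\|^2 .
$$

Consequently,

$$
\mathcal E(\tau)^2\le\operatorname{dist}(f_{0,d(\tau)},U^j)^2+\sum_{t_i>\tau}\operatorname{dist}(f_{t_i-\tau,d(\tau)},U^i)^2 .
$$

Integrating over one period and using periodicity gives the bound (16) for the switched model.

It remains to remove the switches. Use orthonormal bases, and pad to dimension $r+1$ with uncoupled states obeying $\dot X=-X$. Let the resets act as zero on the padding. Each state matrix then satisfies $A+A^T\le0$. Its flow is a strict contraction over any positive time, because a nonzero exponential sum cannot vanish on an interval.

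Each reset is a singular contraction, so it can be written $OH$ with $O\in SO(r+1)$ and $0\le H\le I$. For small $\delta>0$, write

$$
O\,\frac{H+\delta I}{1+\delta}=e^{S}e^{-Y},\qquad S^T=-S,\quad Y\ge0 .
$$

On $[t_j,t_j+\delta]$, set the input and output vectors to zero. Use the state matrix $-2Y/\delta$ on the first half of this interval and $2S/\delta$ on the second half.

As $\delta\to0$, the resulting impulse responses converge almost everywhere to that of the switched model. They are dominated by $Ce^{-c(t-\tau)}\|f_{0,d(\tau)}\|$, with constants depending on the schedule but not on $\delta$. So they converge in $\mathsf H_2$.

For fixed $\delta$, mollify the coefficients periodically. This preserves $A+A^T\le0$, and the transition matrices converge locally uniformly, so exponential stability holds uniformly. The input vector converges in $L^2$, and the output vector converges boundedly almost everywhere. The mollified models lie in $\mathcal P_{r+1}$ and converge in $\mathsf H_2$. $\blacksquare$

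### 4.3 A periodic model with the optimal exponent

Let $\Sigma=\{\lambda\ne0:|\arg\lambda|<\pi/(2+2\varepsilon)\}$. Gaussian quadrature needs about half as many nodes as Lemma 2.1.

**Lemma 4.4.** *Let $\sigma$ be a finitely supported positive measure on $[e^\eta,e^{\eta+\ell}]$ with total mass $|\sigma|$, and let $M\ge0$. There are at most $(1+\varepsilon)^2\pi^{-2}(M+C)(\ell+C)$ nodes $\lambda_i$ in this interval, with weights $\omega_i>0$, such that*

$$
\Bigl\|\int F\,d\sigma-\sum_i\omega_iF(\lambda_i)\Bigr\|\le2e^{\ell-M}|\sigma|\sup_\Sigma\|F\|
$$

*for every bounded analytic $F:\Sigma\to L^2$.*

*Proof.* The variable $w=\lambda^{1+\varepsilon}$ maps $\Sigma$ onto the right half-plane. It maps the interval onto $[w_1,w_2]$ with $w_2/w_1\le e^{2\ell}$. Lemma 2.1 gives exponents $\mu_1,\dots,\mu_n$ with $|B|\le e^{-M}$ on $[w_1,w_2]$. Put $Q(w)=\prod_i(w+\mu_i)$.

Take the Gauss rule with $\lceil(n+1)/2\rceil$ nodes for the positive measure $d\sigma/Q$, and multiply its weights by the values of $Q$ at the nodes. If $\sigma$ has no more atoms than this, use $\sigma$ itself. The resulting rule has positive weights and integrates $P/Q$ exactly against $\sigma$ whenever $\deg P\le n$. In particular, its weights sum to $|\sigma|$.

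By duality it suffices to treat scalar $F$ with $|F|\le1$. The function $F/(w+w_1)$ has $H^2$ norm at most $(2w_1)^{-1/2}$. Its orthogonal decomposition with respect to $BH^2$ is $P_0/Q+Bh$, with $\deg P_0<n$ and $\|h\|\le(2w_1)^{-1/2}$. Since $|h(w)|\le\|h\|/\sqrt{2w}$ for $w>0$,

$$
\left|F-\frac{(w+w_1)P_0}Q\right|\le e^{-M}\frac{w+w_1}{2\sqrt{ww_1}}\le e^{\ell-M}\qquad\text{on }[w_1,w_2].
$$

The rule is exact on this approximant, and the claim follows. $\blacksquare$

**Theorem 4.5.** *If $p\ge\frac12$, there is an order $r\le(1+\varepsilon)^2pL^2/(\pi^2\gamma(p))+O(L^{3/2})$ with $(E_r^{\rm per})^2\le e^{-L+O(\sqrt L)}$.*

*Proof.* Take as switching times the points $t_*\pm e^{-i}$, for $t_*\in Z$ and integers $i_0\le i\le L$. Here $i_0\ge1$ is fixed so that the $e^{-i_0}$-neighbourhoods of the points of $Z$ have disjoint closures. There are $O(L)$ switches in each period.

Fix an interval $[t_j,t_{j+1}]$. Write $\Delta(t_j)=e^{-q}$ and $h=e^{-2pq}$. The interval has length $O(e^{-q})$. If it meets $Z$, its first integral in (16) is controlled by (4). Otherwise $\Delta\asymp e^{-q}$ on it.

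All remaining pairs $(a,x)$ in the $j$th term of (16) satisfy

$$
x^2+a\asymp h+a. \tag{17}
$$

Indeed, $x^2\asymp h$ when $a\le e^{-q}/2$. When $a>e^{-q}/2$, the assumption $2p\ge1$ gives $h\le2a$ and $x^2\le C\Delta(t_j-a)\le3Ca$.

Split $f_{a,x}$ at $\kappa_0\asymp h^{-1/2}$. By Lemma 2.1, $O(L\log L)$ exponents give $|B(\lambda)|\le e^{-L}$ for $\kappa_0^2\le|\lambda|\le L^4\kappa_0^2$ and $|\arg\lambda|\le\theta$. Include them in $U^j$. Then (17) and Lemma 4.1 give

$$
\operatorname{dist}(f^{\rm hi}_{a,x},U^j)\le Ce^{-a}e^{-L}.
$$

For the low part, let $\ell=\sqrt L$. Group the eigenvalues $\lambda_m=m^2\pi^2<\kappa_0^2$, $m$ odd, into blocks $[e^\eta,e^{\eta+\ell})$ with $\eta=0,\ell,2\ell,\ldots$. One block contributes $\int F\,d\sigma$ to $f^{\rm lo}_{a,x}$, where

$$
F(\lambda)=\frac{\lambda}{\lambda+e^\eta}\cos(x\sqrt\lambda)\,e^{-\lambda(a+h)}\sqrt\lambda\,e_\lambda,\qquad
\sigma=\sum_{\lambda_m\text{ in the block}}2\Bigl(1+\frac{e^\eta}{\lambda_m}\Bigr)\frac{e^{\lambda_mh}}{\sqrt{\lambda_m}}\,\delta_{\lambda_m}.
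$$

The measure $\sigma$ is positive and does not depend on $(a,x)$. Since $\lambda_mh\le C$, its mass is $O(\ell)$.

On $\Sigma$ we have $\operatorname{Re}\lambda\ge c|\lambda|$, so $\|\sqrt\lambda\,e_\lambda\|\le C$. Using (17), we also have

$$
|\cos(x\sqrt\lambda)|\,e^{-(a+h)\operatorname{Re}\lambda/2}\le e^{Cx^2/(a+h)}\le C,\qquad
\Bigl|\frac\lambda{\lambda+e^\eta}\Bigr|e^{-a\operatorname{Re}\lambda/2}\le\frac C{1+ae^\eta}.
$$

Thus $\sup_\Sigma\|F\|\le C/(1+ae^\eta)$.

Apply Lemma 4.4 with $M=\frac12(L-\min\{\eta,q\})$, and include its nodes among the exponents of $U^j$. Each $F(\lambda_i)$ then lies in $U^j$, so the block is within $Ce^{2\ell-M}/(1+ae^\eta)$ of $U^j$. The two integrals in (16), taken for this block, sum to at most

$$
Ce^{4\ell-2M}\,(e^{-q}+e^{-\eta})\le Ce^{4\ell-L}.
$$

There are $O(\sqrt L)$ blocks and $O(L)$ intervals. By the triangle inequality, the right side of (16) is at most $e^{-L+O(\sqrt L)}$.

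Finally, $\log\kappa_0^2=2pq+O(1)$, so summing the node counts gives

$$
\dim U^j\le\frac{(1+\varepsilon)^2}{2\pi^2}\,I(q)+O(L^{3/2}).
$$

Now apply (10) and Lemma 4.3. $\blacksquare$

*Proof of Theorem 1.1.* Put $A=p/\pi^2$ for the class $\mathcal F_r$, and $A=p/(\pi^2\gamma(p))$ for the class $\mathcal P_r$. Fix $\varepsilon\in(0,1)$.

Theorems 3.2 and 3.3 give $E_r^2\ge e^{-L-o(L)}$ when $r\le(1-\varepsilon)AL^2$. Theorems 4.2 and 4.5, together with $\mathcal F_r\subset\mathcal P_r$, give $E_r^2\le e^{-L+o(L)}$ when $r\ge(1+\varepsilon)^3AL^2$.

For each $r$, take the smallest integer $L$ allowed in the first statement and the largest allowed in the second. Letting $r\to\infty$ and then $\varepsilon\to0$ gives $r^{-1/2}\log E_r\to-1/(2\sqrt A)$. $\blacksquare$

## 5. Two Further Examples

### 5.1 An off-centre sensor

**Corollary 5.1.** *Theorem 1.1 holds for a sensor at any fixed $x_0\in(0,1)$, provided its assumptions hold with $d=|\xi-x_0|$ and $Z=\{t:\xi(t)=x_0\}$.*

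*Proof.* Rescale space by $\frac12$ and time by $\frac14$. This preserves the assumptions and multiplies all errors by a constant. The sensor now divides the rod into parts of lengths $l_1,l_2$ with $l_1+l_2=\frac12$.

For a source at distance $x$ on the side of length $l_2$, the impulse response is given by (14) with $a=0$, with the vertex of $\Lambda$ at $2$, and with $R$ replaced by

$$
R_1(\kappa)=\frac{2\sin(\kappa l_1)\sin(\kappa(l_2-x))}{\sin(\kappa(l_1+l_2))}
=ie^{i\kappa x}\,\frac{(1-e^{2i\kappa l_1})(1-e^{2i\kappa(l_2-x)})}{1-e^{2i\kappa(l_1+l_2)}} .
$$

The same expression with $l_1=l_2=\frac12$ equals $R$ and produces $f_{0,x}$. On the upper ray, both functions are $ie^{i\kappa x}+O(e^{-c|\kappa|})$, uniformly in $x$. By conjugate symmetry, $|R_1-R|\le Ce^{-c|\kappa|}$ on all of $\Lambda$. The other side of the sensor is treated in the same way.

Compare the rescaled system with the centred system (1) having the same $d(t)$. By (5) and Lemma 2.1, applied on $1\le|\lambda|\le L^4$ with $M=L$, their difference is within $Ce^{-L}$ of a model in $\mathcal F_{O(L\log L)}$. Adding or subtracting this model changes the order by $o(L^2)$, so both limits are unchanged. $\blacksquare$

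### 5.2 A moving sensor

When the sensor also moves, the LTI objective of [1] no longer equals the LTP error. The resulting loss need not be a bounded factor. On the circle $\mathbb R/2\pi\mathbb Z$, consider

$$
z_t=z_{xx}-z+2\pi\,\delta(x-t)\,u(t),\qquad y(t)=z(t,-t). \tag{18}
$$

**Proposition 5.2.** *Apply [1, Algorithm 1] to the realization (18), with any $N$ and odd $r$, and solve its LTI problem to global optimality. The resulting $\mathsf H_2$ error is at least $\sqrt{2/(r+1)}$. Nevertheless, for this system,*

$$
E_r^{\rm per}\le\exp\bigl(-(\tfrac\pi2-o(1))\sqrt r\bigr).
$$

*Proof.* The Fourier modes satisfy $\dot z_n=-(1+n^2)z_n+e^{-int}u$, and $y=\sum_ne^{-int}z_n$. Hence

$$
g(\tau+s,\tau)=\sum_{n\in\mathbb Z}e^{-2in\tau}e_{\lambda_n}(s),\qquad\lambda_n=1+n^2+in .
$$

The associated LTI system has transfer function $\operatorname{diag}\bigl((s+1+n^2)^{-1}\bigr)_{|n|\le N}$. The columns of its impulse response are orthogonal, with norms strictly decreasing in $|n|$. The columns of any order-$r$ model span a space of dimension at most $r$.

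Write $r=2m+1$. By the Eckart–Young theorem, the unique minimizer keeps the modes $|n|\le\min\{m,N\}$. Its squared LTP error is at least

$$
\sum_{n>m}\frac1{1+n^2}\ge\frac1{m+1}=\frac2{r+1}.
$$

For the upper bound, take the space $U$ from Theorem 4.2 with $p=1$. Add the real and imaginary parts of the finitely many $e_{\lambda_n}$ with $|\arg\lambda_n|>\theta$. Project $g(\tau+\cdot,\tau)$ onto $U$ and realize the result as in that theorem. By Parseval's identity, (5) and (15), the squared error is

$$
\sum_n\operatorname{dist}(e_{\lambda_n},U)^2\le\sum_n\frac{\min\{1,e^{-L}|\lambda_n|^{1/2}\}}{2(1+n^2)}\le CLe^{-L}.
$$

The order is at most $(1+\varepsilon)L^2/\pi^2+O(L^{3/2})$, and $\varepsilon$ is arbitrary. $\blacksquare$

The efficient model here amounts to working in the frame that moves with the sensor. The choice of Floquet coordinates can thus separate algebraic from root-exponential convergence.

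## 6. Conclusions

For the heat equation underlying the first example of [1], optimal periodic models need asymptotically one third as many states as optimal models with constant state matrix and output vector. No periodic linear model does better. Under (2), the corresponding gain is $4-1/p$ for $p\ge\frac12$ and $1$ for $p<\frac12$.

These statements concern the partial differential equation as $r\to\infty$. They do not predict the ratio at the small orders and fixed meshes used in [1]. Finding the lower-order terms, and deciding whether time-varying balanced truncation attains the optimal exponent, are left open.
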